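# The Detection Boundary for Variable Importance in Deep ReLU Classifiers of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on variable importance usually rests on a linear expansion of an estimator. When the variable is unimportant the linear term vanishes, and the remainder decides what can be detected. We determine the best possible order of this remainder in binary classification, when the logit is a ReLU network of depth $L\ge3$, bounded path norm and arbitrary width. In every dimension $p\ge8$ it is $n^{-1+p/(4s_L)+o(1)}$, where $s_2=(p+3)/2$ and $s_{l+1}=p/2+2-p/s_l$. The same quantity is the smallest importance that can be detected uniformly. It is attained by a corrected loss difference, and by a test that is valid at every sample size for every covariate distribution. The lower bound holds even for known, independent covariates. It comes from a random multiplicative cascade of networks whose overlaps form a critical branching process.

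**Keywords**: Conditional Independence, Deep ReLU Networks, Minimax Testing, Overparameterization, Variable Importance

## 1 Introduction

The importance $\psi_{0,S}$ of a group $S$ of features is the increase in the optimal logistic loss $\ell$ when those features are withheld. Let $f_0$ and $f_{0,-S}$ be the optimal logits with and without them. Inference is based on expansions of the form

$$\hat\psi_{n,S}=\frac1n\sum_{i=1}^n\big[\ell(f_{0,-S}(X_{i,-S}),Y_i)-\ell(f_0(X_i),Y_i)\big]+R_n.\tag{1}$$

Singh et al. (2026) study a lazily trained deep ReLU classifier. Under the null hypothesis they obtain $R_n=o_p(n^{-1/2})$, sharpening the $O_p(n^{-1/2})$ of Gao et al. (2022). They assume that the network has $o(\sqrt n/\log n)$ weights and that its tangent kernel has decaying eigenvalues. They leave the overparameterized case open.

Under the null hypothesis every summand in (1) is zero. The order of $R_n$ therefore determines how small an importance can be told apart from zero. This paper finds the best order that any procedure can achieve, with no restriction on the number of weights.

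### 1.1 Related Literature

The degeneracy of (1) is well known. Williamson et al. (2023) and Dai et al. (2024) avoid it by splitting the sample or adding noise, at the cost of power against importances below $n^{-1/2}$. Lundborg et al. (2024) attain the minimax testing rate on Hölder classes, under regularity conditions on the covariate distribution. Some restriction of the null hypothesis is unavoidable (Shah and Peters, 2020). We restrict only the logit.

Testing rates are not determined by metric entropy. They differ between ellipsoids and $\ell_1$-type bodies (Lepski and Spokoiny, 1999; Baraud, 2002; Ingster and Suslina, 2003). Jia and Polyanskiy (2025) compare testing with estimation for orthosymmetric convex sets. These sequence-model results rely on a coordinate description of the class, and none is known for deep networks.

For networks of bounded path norm, the entropy is of order $\varepsilon^{-2p/(p+3)}$ with one hidden layer (Siegel and Xu, 2024). At greater depth, Nakhleh and Nowak (2026) place it between this order and roughly $\varepsilon^{-2}$, and Maiale (2026) improves the lower bound. We know of no published minimax testing rate for these deep classes.

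### 1.2 Our Contributions

For $p\ge3$ define

$$s_2=\frac{p+3}2,\qquad s_{l+1}=\frac p2+2-\frac p{s_l},\qquad \rho_n=n^{-1+p/(4s_L)}.\tag{2}$$

- **For estimation**, we obtain (1) with $R_n$ of order $\rho_n$ up to logarithms. This holds at every width, under the null and under alternatives, with no condition on a kernel or on the covariate distribution.
- **For testing**, we give a finite-sample valid test that detects importances of the same order. The reduced logit may be arbitrary under the alternative.
- **For optimality**, we prove that the exponent cannot be improved when $s_{L-1}\ge4$. This covers every depth $L\ge3$ when $p\ge8$, and two hidden layers when $p\ge5$.

The rate $\rho_n$ lies strictly between the two classical rates for smoothness $s_L$, namely $n^{-2s_L/(2s_L+p)}$ for estimation and $n^{-4s_L/(4s_L+p)}$ for testing. Take ten features and two hidden layers, as in the simulations of Singh et al. The classical exponents are $0.522$ and $0.686$, whereas the true one is $77/142\approx0.542$.

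### 1.3 Notations

We write $\varphi(t)=\max(t,0)$, $\sigma(t)=1/(1+e^{-t})$ and $\ell(t,y)=-yt+\log(1+e^t)$. The Euclidean norm is $\|\cdot\|$, and $\odot$ is the coordinatewise product. The set $\operatorname{aconv}\mathcal G$ consists of the finite sums $\sum c_ig_i$ with $g_i\in\mathcal G$ and $\sum|c_i|\le1$.

We take $n\ge3$. The relation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le Cb\log^Cn$. We write $a\lessapprox_pb$ if $a=O_p(b\log^Cn)$ uniformly over the model. Constants may depend on the dimension, the depth and the norm bound.

### 1.4 Organization of the Paper

Section 2 introduces the networks and the tools we use. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Deep ReLU Networks of Arbitrary Width

On $[0,1]^p$, let

$$\mathcal V_1=\{x\mapsto a\cdot x+b:\ \|a\|_1+|b|\le1\},\qquad \mathcal V_{l+1}=\overline{\operatorname{aconv}}\{\varphi(g):g\in\mathcal V_l\},$$

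with closure in the uniform norm. Thus $\mathcal V_L$ is the unit path-norm ball of networks with $L-1$ hidden layers of any width (E and Wojtowytsch, 2020). Its members are $1$-Lipschitz and bounded by one, so it is compact.

Our model is $\mathcal F=M\mathcal V_L$ for a fixed $M>0$. The path norm is at most a constant times the product of the Frobenius norms of the layers. Hence, after an affine rescaling of the inputs and for suitable $M$, the class $\mathcal F$ contains the class of Singh et al. at every width.

For $p\ge3$, induction in (2) gives $s_l\ge2$ and $p/2<s_l\le p$. We put

$$\gamma=p/s_L\in[1,2),\qquad T=n\rho_n=n^{\gamma/4}.$$

In particular, $\rho_n=o(n^{-1/2})$.

### 2.2 Metric Entropy and Gaussian Width

A function class has *entropy exponent* $\beta$ if, for all $n$ and $0<\varepsilon\le1$, its restriction to any $n$ points has an $\varepsilon$-cover in the maximum norm of log-cardinality at most $C\varepsilon^{-\beta}\log^C(2n/\varepsilon)$.

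Let $\Gamma$ be a standard Gaussian vector and $w(K)=\mathbb E\sup_{v\in K}\langle v,\Gamma\rangle$. If $K$ is symmetric and $\xi$ has independent centered coordinates in $[-1,1]$, then symmetrization and contraction give

$$\mathbb E\sup_{v\in K}|\langle v,\xi\rangle|\le3w(K).\tag{3}$$

We use Dudley's entropy integral, Sudakov's minoration, the Sudakov–Fernique comparison and decoupling in their standard forms (Vershynin, 2018). We also use the following theorem of Figiel and Tomczak-Jaegermann (1979) and Pisier (1989, Chapters 2 and 3). For every symmetric convex body $K\subset\mathbb R^m$, $m\ge2$, there is a positive definite matrix $\Lambda$ such that

$$w(\Lambda K)\;\mathbb E\|\Gamma\|_{\Lambda K}\le Cm\log m,\tag{4}$$

where $\|\cdot\|_{\Lambda K}$ is the norm with unit ball $\Lambda K$ and $C$ is universal.

## 3 Main Results

### 3.1 Problem Setup

Fix $p\ge3$, $L\ge2$ and a nonempty $S\subset\{1,\dots,p\}$. We observe $n$ independent copies of $(X,Y)$. The distribution of $X$ on $[0,1]^p$ is arbitrary and unknown, and

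$$Y\mid X\sim\operatorname{Ber}(\sigma(f_0(X))),\qquad f_0\in\mathcal F.$$

Let $x_{-S}$ be $x$ with its coordinates in $S$ set to zero. Define $f_{0,-S}$ by $\sigma(f_{0,-S}(X_{-S}))=\mathbb E[Y\mid X_{-S}]$, and put

$$\psi_{0,S}=\mathbb E\big[\ell(f_{0,-S}(X_{-S}),Y)-\ell(f_0(X),Y)\big].$$

This is the conditional mutual information of $Y$ and $X_S$ given $X_{-S}$. Both logits lie in $[-M,M]$, so

$$\psi_{0,S}\asymp\mathbb E\big[\sigma(f_0)-\sigma(f_{0,-S})\big]^2\asymp\mathbb E\big[f_0-f_{0,-S}\big]^2.\tag{5}$$

The null hypothesis $H_0$ states that $f_0$ does not depend on the coordinates in $S$. For estimation we also assume that the reduced model is correctly specified:

**(A)** $f_{0,-S}(X_{-S})=g(X_{-S})$ almost surely for some $g\in\mathcal F$.

Assumption (A) holds under $H_0$. Under (A), $\psi_{0,S}$ is the importance relative to $\mathcal F$ in the sense of Williamson et al. (2023).

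### 3.2 Reduction to a Low-Rank Projection

We first need an entropy bound that survives both the logistic link and the passage to a convex hull.

**Proposition 1.** *For every $\Psi\in C^\infty(\mathbb R^2)$, the class $\operatorname{aconv}\{\Psi(f,g):f,g\in\mathcal V_L\}$ has entropy exponent $\gamma$.*

Fix a design $\mathbf x=(x_1,\dots,x_n)$ and identify functions with their vectors of values. Let $K\subset\mathbb R^n$ be the closed absolutely convex hull of the vectors

$$\sigma(f)-\sigma(g),\qquad \frac1{\sigma'(g)},\qquad\frac{\sigma(f)-\sigma(g)}{\sigma'(g)},\qquad f,g\in\mathcal F.$$

By Proposition 1, $K$ has entropy exponent $\gamma$.

**Lemma 2.** *For every design there is an orthogonal projection $P$ of rank at most $T^2$ such that the matrix $A=I-P+\operatorname{diag}(P)$ satisfies $w(AK)\lessapprox T$.*

The matrix $A$ has unit diagonal, so its quadratic form nearly preserves the energy of independent noise, whatever the individual variances. The width bound limits how much of that energy a network can remove by overfitting.

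### 3.3 Estimation of Variable Importance

For $g\in\mathcal F$ let $r_g=Y-\sigma(g)\in\mathbb R^n$, and define

$$J(g)=\frac1T\sup_{v\in K}|v^\top Ar_g|+\sup_{v\in K}\frac{|\langle v\odot|v|,r_g\rangle|}{1+\|v\|}.$$

Choose $\hat g\in\mathcal F$ with $J(\hat g)\le\inf_{\mathcal F}J+1$, and write $r=r_{\hat g}$. The corrected loss is

$$\hat{\mathcal L}(\mathbf x)=\sum_i\ell(\hat g(x_i),Y_i)-\frac12\sum_{i\ne j}P_{ij}\frac{r_ir_j}{\sigma'(\hat g(x_i))}.$$

The correction has the form of the second-order influence functions of Robins et al. (2008). Let $\mathbf X$ and $\mathbf X_{-S}$ be the observed and the masked designs, and set

$$\hat\psi_{n,S}=\big[\hat{\mathcal L}(\mathbf X_{-S})-\hat{\mathcal L}(\mathbf X)\big]/n.$$

**Theorem 3.** *Uniformly over the distributions satisfying (A), the expansion (1) holds with $|R_n|\lessapprox_p\rho_n$. Consequently,*

$$|\hat\psi_{n,S}-\psi_{0,S}|=O_p\Big(\sqrt{\psi_{0,S}/n}+\rho_n\log^Cn\Big).$$

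### 3.4 A Finite-Sample Test

For testing, a quadratic loss suffices and (A) is not needed. Put $\operatorname{RSS}(\mathbf x)=\min_{g\in\mathcal F}r_g^\top Ar_g$.

**Theorem 4.** *There is a constant $C_0$ with the following property. Let $\tau_n=C_0T\log^{C_0}n$ and $0<\alpha<1$, and reject $H_0$ when*

$$\operatorname{RSS}(\mathbf X_{-S})-\operatorname{RSS}(\mathbf X)>2\tau_n/\alpha.$$

*For every $n$ and every covariate distribution, this test has level $\alpha$. At every distribution in the model with $\psi_{0,S}>0$, its Type II error is at most $C\rho_n\log^{C_0}n/(\alpha\psi_{0,S})$.*

### 3.5 The Lower Bound

Let $\nu=\nu_0^{\otimes p}$, where $\nu_0\in C^\infty(\mathbb R)$ is a probability density that is symmetric about $1/2$ and positive exactly on $(0,1)$. Let $\mathbb P_f$ be the law of the sample when $X\sim\nu$ and $f_0=f$.

**Theorem 5.** *Let $L\ge3$, $s_{L-1}\ge4$ and $\eta>0$. For all large $n$ there is a finitely supported prior $\mu_n$ on $\mathcal F$ such that every $f$ in its support has $f_{0,-S}=0$ and $\psi_{0,S}\ge n^{-\eta}\rho_n$, and*

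$$\Big\|\int\mathbb P_f\,d\mu_n(f)-\mathbb P_0\Big\|_{TV}\longrightarrow0.$$

The prior spreads the signal over about $T$ nearly orthogonal wave packets, in such a way that two independent draws share only $O_p(1)$ packets. The difficulty is to do this within the norm budget. We choose the frequency of each packet one digit at a time along a tree of cubes, with large cubes fixing the leading digits. Each level of the tree is a network of depth $L-1$, and the last hidden layer multiplies the levels together.

**Corollary 6.** *Let $L\ge3$ and $s_{L-1}\ge4$; the latter always holds if $p\ge8$. Fix $0<\alpha<1/2$. Let $\rho_n^*$ be the infimum of the $\rho$ for which some level-$\alpha$ test of $H_0$ has power at least $1-\alpha$ whenever $\psi_{0,S}\ge\rho$. Then*

$$\rho_n^*=n^{-1+p/(4s_L)+o(1)}.$$

*Moreover, for no $\eta>0$ does any estimator satisfy (1) with $R_n=O_p(n^{-\eta}\rho_n)$ uniformly under (A).*

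## 4 Discussions and Conclusions

A bound on the path norm, with no bound on the width, is enough for inference on importances polynomially smaller than $n^{-1/2}$. In Theorem 5 both the covariate distribution and the reduced logit are known. Having to learn them therefore costs nothing in the exponent. Depth does have a cost. The sequence $s_L$ is strictly decreasing, so for $p\ge8$ each added layer raises the detection boundary by a power of $n$, and the exponent tends to $1/2$.

The results have three limitations.

1. The upper bounds hold for all $p\ge3$, but we prove optimality only when $s_{L-1}\ge4$, and only up to a factor $n^{o(1)}$. The remaining depths in dimensions $p\le7$ are open.
2. The lower bound concerns the path-norm ball. Theorems 3 and 4 apply to the smaller class of Singh et al., but that class may allow faster rates.
3. Our procedures involve global optimization and large constants, and we do not claim that they are computationally efficient. Whether a lazily trained statistic can attain $\rho_n$ remains open.

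## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* 60.

Dai, B., Shen, X. and Pan, W. (2024). Significance tests of feature relevance for a black-box learner. *IEEE Trans. Neural Netw. Learn. Syst.* 35.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

E, W. and Wojtowytsch, S. (2020). On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.* 1.

Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.* 33.

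Gao, Y., Stevens, A., Raskutti, G. and Willett, R. (2022). Lazy estimation of variable importance for large neural networks. *ICML*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.

Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.

Maiale, F. P. (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.

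Mao, T., Siegel, J. W. and Xu, J. (2026). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. *SIAM J. Math. Anal.* 58.

Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.

Singh, A., Pennella, L., Kabir, E. and Shen, X. (2026). Variable importance identification through lazy training for binary classification. arXiv:2607.22979.

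Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.* 118.

# Appendix

Appendix A proves the entropy bound, Appendix B the upper bounds, and Appendix C the lower bound.

## A Entropy of Deep ReLU Networks

The proof combines a partition adapted to a convex function, as in Dudley (1974) and Bronshtein (1976), with Maurey's sampling argument at many scales, as in Carl et al. (1999).

### A.1 A Sampling Lemma

**Lemma 7.** *Let $\mathcal Y\subset[-b,b]^n$ have at most $e^H$ elements, and let $H,N\ge1$ and $0<\mu\le b$. Consider the sums $\sum c_iy_i$ with $y_i\in\mathcal Y$, $\sum|c_i|\le1$, and $\sum|c_i||y_i|\le\mu$ in every coordinate. They have a cover in the maximum norm with at most $e^{3N}$ elements and radius $C(\mu bH\log(4n)/N)^{1/2}$.*

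*Proof.* Put $\lambda=\log(4n)$. If $N/H\le b\lambda/\mu$, the zero vector is such a cover. Otherwise let $m=\lfloor N/H\rfloor\ge N/(2H)$. Average $m$ independent copies of the vector that equals $\operatorname{sign}(c_i)y_i$ with probability $|c_i|$, and zero with the remaining probability. Each coordinate of a copy has variance at most $\mu b$. By Bernstein's inequality and a union bound, some realization has error

$$\lesssim\sqrt{\mu b\lambda/m}+b\lambda/m\lesssim\sqrt{\mu b\lambda/m}.$$

There are at most $(2e^H+1)^m\le e^{3N}$ such averages. ∎

### A.2 Proof of Proposition 1

We use induction on the depth. Suppose that $\mathcal V_l$ has exponent $\beta$, where $\beta=0$ for $l=1$ and $\beta=p/s_l\in[1,2)$ otherwise. We prove the proposition at depth $l+1$. The choice $\Psi(f,g)=f$ then continues the induction. In both cases,

$$s:=s_{l+1}=p/2+\kappa,\qquad\kappa=\min\{2-\beta,(3-\beta)/2\}.$$

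Fix $n$ distinct design points and $h\in(0,1]$. Put $N=h^{-p}$ and $\varepsilon=h^s$. In this proof $\lessapprox$ hides powers of $\log(2n/h)$. It suffices to find a cover of radius $\lessapprox\varepsilon$ and log-cardinality $\lessapprox N$.

By density we may consider $F=\sum_jb_j\Psi(f_j)$, where $\sum|b_j|\le1$ and each $f_j$ is a pair of finite networks. Let $a_{ji}\in\varphi(\mathcal V_l)$ be the last-layer neurons of the two components of $f_j$, and let $c_{ji}$ be their coefficients. Then $\sum_{j,i}|b_jc_{ji}|\le2$.

Each neuron is a difference $a_{ji}=u_{ji}-v_{ji}$ of convex $1$-Lipschitz functions on $\mathbb R^p$ that are bounded by one on the cube. Indeed, this property holds on $\mathcal V_1$, it is preserved by absolutely convex combinations, and $\varphi(u-v)=\max(u,v)-v$. Define

$$U=\sum_{j,i}|b_jc_{ji}|(u_{ji}+v_{ji}).$$

Choose subgradients of all $u_{ji}$ and $v_{ji}$ at the design points, and let $\nabla U$ be the corresponding sum. For each of these convex functions, write

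$$e_u(x,z)=u(x)-u(z)-\nabla u(z)\cdot(x-z)\ge0.$$

*Step 1: a partition.* Group the design points according to the grid cube of side $h$ that contains $x+\nabla U(x)$. There are $O(N)$ groups. Choose a representative $z$ in each. For $x$ in the group of $z$, monotonicity of the subgradient gives

$$\|x-z\|^2+\|\nabla U(x)-\nabla U(z)\|^2\le ph^2.$$

Hence $e_U(x,z)\le(\nabla U(x)-\nabla U(z))\cdot(x-z)\le ph^2$.

Round the coefficients of the tangent planes of $U$ at the representatives to multiples of $h^2$. Reassign each $x$ to the representative within distance $\sqrt p\,h$ whose rounded plane is highest at $x$, breaking ties by index. The new representative $z$ still satisfies $e_U(x,z)\lesssim h^2$. The resulting partition into cells is determined by the representatives and the rounded planes. It thus belongs to a list of log-cardinality $\lessapprox N$, and we may fix it from now on.

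*Step 2: interpolation.* In each cell choose a simplex of design points with maximal volume in the affine hull of the cell. By Cramer's rule, all points of the cell have barycentric coordinates in $[-1,1]$. Let $\Pi$ be cellwise affine interpolation at the vertices. It has norm at most $p+1$ for the maximum norm, and it reproduces cellwise affine functions.

Put $r_{ji}=a_{ji}-\Pi a_{ji}$. On the cell of $z$, the neuron $a_{ji}$ oscillates by $O(h)$, and it differs from an affine function by at most $e_{u_{ji}}(\cdot,z)+e_{v_{ji}}(\cdot,z)$. Therefore, at every design point,

$$|r_{ji}|\lesssim h,\qquad\sum_{j,i}|b_jc_{ji}||r_{ji}|\lesssim h^2.\tag{6}$$

*Step 3: the smooth part.* We have

$$F=\sum_jb_j\Psi(\Pi f_j)+\sum_{j,i}b_jc_{ji}B_{ji}\odot r_{ji},\qquad B_{ji}=\int_0^1\partial\Psi\big(\Pi f_j+t(f_j-\Pi f_j)\big)\,dt,$$

where $\partial$ is the partial derivative in the component containing $a_{ji}$. On each cell, $\Pi f_j$ is affine and bounded, and it oscillates by $O(h)$. By Taylor's theorem, the first sum is within $O(\varepsilon)$ of a bounded cellwise polynomial of degree $\lceil s\rceil$. These polynomials lie in a space of dimension $O(N)$. So the first sum has a cover of radius $O(\varepsilon)$ and log-cardinality $\lessapprox N$.

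*Step 4: the rough part.* The vectors $r_{ji}$ lie in $(I-\Pi)\varphi(\mathcal V_l)$, which has exponent $\beta$. Let $\delta_0\asymp h$ be a power of two that bounds $h$ and all of these vectors. For dyadic $\delta\in[\varepsilon,\delta_0)$, take the point nearest to $r$ in a $\delta$-cover and soft-threshold its coordinates at level $\delta$. The result $r^\delta$ satisfies $|r^\delta|\le|r|$ and $|r^\delta-r|\le2\delta$. Set $r^{\delta_0}=0$ and $y^\delta=r^\delta-r^{2\delta}$. Then

$$r=\sum_\delta y^\delta+O(\varepsilon),\qquad|y^\delta|\le\min(6\delta,2|r|),$$

and $y^\delta$ lies in a fixed set of log-cardinality $\lessapprox\delta^{-\beta}$.

Suppose for the moment that the possible vectors $B_{ji}$ form a bounded class of exponent $2$. Successive approximation gives $B=\sum_\theta B^\theta+O(\varepsilon)$, with $\theta\in[\varepsilon,1]$ dyadic. Here $|B^\theta|\lesssim\theta$, and $B^\theta$ lies in a fixed set of log-cardinality $\lessapprox\theta^{-2}$.

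For each pair $(\theta,\delta)$, apply Lemma 7 to $\frac12\sum b_jc_{ji}B_{ji}^\theta\odot y_{ji}^\delta$. By (6) we may take

$$b\asymp\theta\delta,\qquad\mu\asymp\theta\min(\delta,h^2),\qquad H\lessapprox\theta^{-2}\delta^{-\beta}.$$

The squared radius of the resulting cover is

$$\lessapprox\frac{\delta^{1-\beta}\min(\delta,h^2)}N\lesssim\frac{\max(h^{4-2\beta},h^{3-\beta})}N=\varepsilon^2.$$

There are $\lessapprox1$ pairs, so adding these covers gives the required one.

It remains to justify the supposition. For $\Psi(f,g)=f$ the vectors $B_{ji}$ are constant. This case shows that $\mathcal V_{l+1}$ has exponent $p/s<2$. For general $\Psi$, the vector $B_{ji}$ is a bounded Lipschitz function of $f_j$ in the maximum norm, so the supposition follows. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 2

We follow the argument that bounds Gaussian approximation numbers by entropy numbers (Pisier, 1989, Chapter 9; Li and Linde, 1999).

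*Claim.* Suppose that a compact symmetric convex set $K'\subset\mathbb R^m$, $m\ge2$, is covered by $e^m$ Euclidean balls of radius $\varepsilon$. Then some subspace $E$ of dimension at least $m/2$ satisfies $w(P_EK')\lesssim\varepsilon\sqrt m\log m$.

Adding a ball of radius $\varepsilon$, we may assume that $K'$ is a body. Take $\Lambda$ from (4), and let $\lambda$ be a median eigenvalue. Let $E$ and $E'$ be spanned by the eigenvectors with eigenvalues at least $\lambda$ and at most $\lambda$, respectively. Both have dimension at least $m/2$. By the Sudakov–Fernique comparison, $w(P_EK')\le w(\Lambda K')/\lambda$.

The covering assumption shows that $\Lambda K'\cap E'=\Lambda(K'\cap E')$ has volume at most that of a ball of radius $C\lambda\varepsilon$ in $E'$. Jensen's inequality and the polar formula for volume give

$$\mathbb E\|\Gamma\|_{\Lambda K'}\ge\mathbb E\|P_{E'}\Gamma\|_{\Lambda K'}\gtrsim\sqrt m/(\lambda\varepsilon).$$

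Together with (4), this proves the claim.

Any orthogonal projection of $K$ is covered by $e^m$ balls of radius $\lessapprox\sqrt n\,m^{-1/\gamma}$, for $m\le n$. Apply the claim in $\mathbb R^n$, then to the projection of $K$ on $E^\perp$, and continue until the remaining subspace has dimension at most $T^2=n^{\gamma/2}$. Let $P$ be the projection on that subspace. There are $O(\log n)$ steps. A step in dimension $m>T^2$ contributes width $\lessapprox\sqrt n\,m^{1/2-1/\gamma}\le T$. Hence $w((I-P)K)\lessapprox T$.

For any $a\in\mathbb R^n$ we have $\|a\odot(v-v')\|\le\|a\|\|v-v'\|_\infty$. Since $\gamma<2$, Dudley's integral gives

$$w(a\odot K)\lessapprox\|a\|.\tag{7}$$

As $\sum_iP_{ii}^2\le T^2$, it follows that $w(AK)\lessapprox T$. ∎

All selections can be made measurable by taking the first admissible element of a fixed countable dense set, of projections for $P$ and of $\mathcal F$ for $\hat g$. Below we write $P^\circ=P-\operatorname{diag}(P)=I-A$. Note that $\|P^\circ\|_F\le T$ and $0\preceq A\preceq2I$.

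### B.2 Proof of Theorem 3

Fix a design and $f\in\mathcal F$, and let the $Y_i$ be independent with means $\sigma(f(x_i))$. We show that, uniformly in the design and in $f$,

$$\Big|\hat{\mathcal L}(\mathbf x)-\sum_i\ell(f(x_i),Y_i)\Big|\lessapprox_pT.\tag{8}$$

Applying (8) conditionally on $\mathbf X$, and then conditionally on $\mathbf X_{-S}$ using (A), gives the bound on $R_n$. By (5), each summand in (1) has variance $O(\psi_{0,S})$, which gives the second assertion.

Put $\xi=Y-\sigma(f)$. Let $\Phi$ act coordinatewise on a set $K'\subset K$, with $\Phi_i(0)=0$ and $|\Phi_i(a)-\Phi_i(b)|\lesssim(|a|+|b|)|a-b|$. On $\{\|v\|\le\varrho\}$, the map $\Phi$ is $C\varrho$-Lipschitz from the maximum norm to the Euclidean norm. Applying Dudley's integral and summing over dyadic $1\le\varrho\lesssim\sqrt n$ gives

$$\mathbb E\sup_{v\in K'}\frac{|\langle\xi,\Phi(v)\rangle|}{1+\|v\|}\lessapprox1.\tag{9}$$

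By (3), (9) and Lemma 2, $\mathbb EJ(f)\lessapprox1$. Hence $J(\hat g)\lessapprox_p1$.

Define $\Delta=\sigma(f)-\sigma(\hat g)$, $u=1/\sigma'(\hat g)$ and $D=u\odot\Delta$. All three belong to $K$, and $r=\xi+\Delta$. Therefore

$$\sum_i|\Delta_i|^3=\langle\Delta\odot|\Delta|,r-\xi\rangle\le\big(J(\hat g)+J(f)\big)(1+\|\Delta\|).$$

Hölder's inequality gives $\|\Delta\|^3\le\sqrt n\sum|\Delta_i|^3$. Combining the two bounds and using $\gamma\ge1$,

$$\|\Delta\|+\sum_i|\Delta_i|^3\lessapprox_pn^{1/4}\le T.\tag{10}$$

At the $i$th point, the loss of $\hat g$ exceeds that of $f$ by $\xi_i(f_i-\hat g_i)$ plus a Bernoulli Kullback–Leibler divergence. That divergence equals $\frac12D_i\Delta_i+O(|\Delta_i|^3)$. With $f_i$ fixed, $f_i-\hat g_i-D_i$ is a function $\Phi_i(\Delta_i)$. It has $\Phi_i(0)=\Phi_i'(0)=0$ and a bounded second derivative on the range of $\Delta_i$, so (9) applies to it. Next, $P^\circ=I-A$ gives

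$$(u\odot r)^\top P^\circ r=(u\odot\xi)^\top P^\circ\xi+2\xi^\top D+D^\top\Delta-(u\odot\xi)^\top A\Delta-D^\top Ar.$$

The terms $\xi^\top D$ and $\frac12D^\top\Delta$ therefore cancel, and the difference in (8) equals

$$\langle\xi,\Phi(\Delta)\rangle+O\Big(\sum_i|\Delta_i|^3\Big)+\tfrac12D^\top Ar-\tfrac12(u\odot\xi)^\top P^\circ\xi+\tfrac12(u\odot\xi)^\top A\Delta.$$

The first two terms are $\lessapprox_pT$ by (9) and (10). The third is at most $TJ(\hat g)$ in absolute value.

For the fourth, let $\xi'$ be an independent copy of $\xi$. Decoupling, (3) and (7) give

$$\mathbb E\sup_{u\in K}|(u\odot\xi)^\top P^\circ\xi|\le4\,\mathbb E\sup_{u\in K}|\langle\xi,u\odot P^\circ\xi'\rangle|\lessapprox\mathbb E\|P^\circ\xi'\|\le T.$$

For the fifth, consider the set $\{u\odot y:u\in K,\ y\in AK\}$. The radius $\varrho$ of $AK$ satisfies $\varrho\lesssim w(AK)\lessapprox T$. We obtain an $\varepsilon$-cover of this set from a Euclidean $c\varepsilon$-cover of $AK$ and a maximum-norm $(c\varepsilon/\varrho)$-cover of $K$. By Sudakov's minoration, the square root of its log-cardinality is $\lessapprox T/\varepsilon+(\varrho/\varepsilon)^{\gamma/2}$ for $\varepsilon\ge n^{-1/2}$. Since $\|\xi\|\le\sqrt n$, we may truncate Dudley's integral at $n^{-1/2}$, at a cost of $O(1)$. This gives $\mathbb E\sup|\langle\xi,u\odot y\rangle|\lessapprox T$ and proves (8). ∎

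### B.3 Proof of Theorem 4

Fix a design. Let the $Y_i$ be independent with an arbitrary mean vector $m$, and put $\xi=Y-m$. We claim that, for $C_0$ large enough,

$$\mathbb E(\|\xi\|^2-\operatorname{RSS})_+\le\tau_n,\qquad\text{and}\qquad\mathbb E(\operatorname{RSS}-\|\xi\|^2)_+\le\tau_n\ \text{ if }m\in\sigma(\mathcal F).\tag{11}$$

We have $\xi^\top A\xi=\|\xi\|^2-\xi^\top P^\circ\xi$ and $\mathbb E|\xi^\top P^\circ\xi|\le\sqrt2\,T$. If $m\in\sigma(\mathcal F)$, then $\operatorname{RSS}\le\xi^\top A\xi$, which gives the second bound.

For the first, write $d=m-\sigma(g)$. Let $d_*$ minimize $\|Ad\|$ over $g\in\mathcal F$, and let $e$ be a unit vector along $Ad_*$. Since $d-d_*\in K$,

$$r_g^\top Ar_g-\xi^\top A\xi\ \ge\ 2\xi^\top Ad+\tfrac12\|Ad_*\|^2\ \ge\ -2\langle\xi,e\rangle^2-2\sup_{v\in K}|\xi^\top Av|.$$

Now (3) and Lemma 2 give (11).

Let $G=\operatorname{RSS}(\mathbf X_{-S})-\operatorname{RSS}(\mathbf X)$, and apply (11) conditionally on each design. Under $H_0$ the two noise vectors coincide and both mean vectors lie in $\sigma(\mathcal F)$. Hence $\mathbb EG_+\le2\tau_n$, and Markov's inequality gives the level.

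In general, (11) gives $G\ge\sum_iZ_i-R$, where $R\ge0$, $\mathbb ER\le2\tau_n$ and

$$Z_i=\big[Y_i-\sigma(f_{0,-S}(X_{i,-S}))\big]^2-\big[Y_i-\sigma(f_0(X_i))\big]^2.$$

By (5), $v=\mathbb EZ_i\asymp\psi_{0,S}$, and $\mathbb EZ_i^2\le4v$. If $nv\ge8\tau_n/\alpha$, the Type II error is at most

$$\mathbb P\Big(\sum_iZ_i<nv/2\Big)+\mathbb P(R\ge nv/4)\le\frac{16+8\tau_n}{nv}.$$

If $nv<8\tau_n/\alpha$, the asserted bound is trivial. ∎

## C Proof of the Lower Bound

Let $\|f\|_{(l)}=\inf\{t>0:f\in t\mathcal V_l\}$. For complex functions we add the norms of the real and imaginary parts. Since $\mathcal V_l$ is closed and convex, the triangle inequality extends to uniformly convergent series and to integrals. Write $e_\omega(x)=e^{2\pi i\omega\cdot x}$.

### C.1 Compositions and Products

We have $\|1\|_{(l)}\le1$, $\|\varphi(u)\|_{(l+1)}\le\|u\|_{(l)}$ and $\|u\|_{(l+1)}\le2\|u\|_{(l)}$. For $|t|\le R$, Taylor's formula reads

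$$F(t)=F(0)+F'(0)t+\int_0^R\big[F''(\tau)\varphi(t-\tau)+F''(-\tau)\varphi(-t-\tau)\big]\,d\tau.$$

Hence, for real $u$ with $|u|\le R$,

$$\|F(u)\|_{(l+1)}\le C_R\|F\|_{H^2(-R,R)}\big(1+\|u\|_{(l)}\big).\tag{12}$$

In particular, $\|e_\omega\|_{(l)}\lesssim1+\|\omega\|^2$ for $l\ge2$.

By polarization, a product of $m$ real numbers is a fixed linear combination of $m$th powers of their signed sums. So (12) gives, for complex $u_j$ with $|u_j|\le1$,

$$\|u_1\cdots u_m\|_{(l+1)}\le C_m\big(1+\max_j\|u_j\|_{(l)}\big).\tag{13}$$

### C.2 Modulated Random Functions

The base case below refines the Sobolev embedding of Mao et al. (2026). Maiale (2026) also uses an extra layer to vary the amplitude of a ridge function.

**Lemma 8.** *Let $l\ge2$ and $1\le b\le B$. Let $\Omega\subset\mathbb Z^p$ lie in a cube of side $b$ and in the ball of radius $B$ about the origin. Let $f=\sum_{\omega\in\Omega}(\Theta\epsilon)_\omega e_\omega$, where $\epsilon$ is a vector of independent uniform signs and $\Theta$ is a complex matrix of operator norm at most one. Then*

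$$\mathbb E\|f\|_{(l)}\lesssim B^2b^{s_l-2+p/2}\log(2b).$$

*Proof.* Let $l=2$. First take $G\in L^2(\mathbb R^p)$ whose Fourier transform is supported in a ball of radius $\beta\ge1$ about $\omega_0$. Put $R=\|\omega_0\|+\beta$. In polar coordinates,

$$G(x)=\int_{\mathbb S^{p-1}}G_\theta(\theta\cdot x)\,d\theta,\qquad G_\theta(t)=\int_0^\infty\hat G(\varrho\theta)e^{2\pi i\varrho t}\varrho^{p-1}\,d\varrho.$$

Plancherel's theorem gives $\int\|G_\theta\|_{H^2(\mathbb R)}^2\,d\theta\lesssim R^{p+3}\|G\|_{L^2}^2$. Only a set of directions of measure $O((\beta/R)^{p-1})$ contributes. By (12) and the Cauchy–Schwarz inequality,

$$\|G\|_{(2)}\lesssim R^2\beta^{(p-1)/2}\|G\|_{L^2}.\tag{14}$$

Now choose $\omega_0\in\Omega$, and multiply $f$ by a fixed smooth compactly supported function that equals one on $[0,1]^p$. Split the Fourier transform of the product into the ball of radius $b$ about $\omega_0$ and the dyadic shells of radii $2^kb$. After multiplication by $e_{-\omega_0}$, the derivatives of order $m$ of the product have $L^2$ norm $O(b^m\|f\|_{L^2([0,1]^p)})$. So the $k$th piece has $L^2$ norm $O(2^{-km}\|f\|_{L^2([0,1]^p)})$, for each fixed $m$. Summing (14) over the pieces gives

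$$\|f\|_{(2)}\lesssim B^2b^{(p-1)/2}\|f\|_{L^2([0,1]^p)}.$$

Finally, $\mathbb E\|f\|_{L^2([0,1]^p)}\le\|\Theta\|_F\lesssim b^{p/2}$ and $s_2-2=(p-1)/2$.

For the step from $l$ to $l+1$, put $\beta=b^{2/s_l}\in[1,b]$. Split $\Omega$ into $O((b/\beta)^p)$ sets, each contained in a cube of side $\beta$. The corresponding pieces of $f$ have the form $e_{\omega_0}v$, where $\omega_0\in\Omega$ and $v$ satisfies the hypotheses with parameters $(\beta,\sqrt p\,\beta)$.

Each value $v(x)$ is a Rademacher sum with variance $O(\beta^p)$. By Bernstein's inequality for trigonometric polynomials, $\|v\|_\infty$ is at most twice the maximum over a grid of $O(\beta^p)$ points. Hence $\mathbb E\|v\|_\infty\lesssim\beta^{p/2}\log(2b)$. Applying (13) to $e_{\omega_0}$ and $v/\|v\|_\infty$,

$$\mathbb E\|e_{\omega_0}v\|_{(l+1)}\lesssim B^2\,\mathbb E\|v\|_\infty+\mathbb E\|v\|_{(l)}\lesssim(B^2+\beta^{s_l})\beta^{p/2}\log(2b).$$

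Since $\beta^{s_l}=b^2\le B^2$, the sum over the pieces is $\lesssim B^2b^{p-p/s_l}\log(2b)$. By (2), $p-p/s_l=s_{l+1}-2+p/2$. ∎

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$.

**Lemma 9.** *Let $l\ge2$, let $b\ge1$ be an integer, and let $\omega\in\mathbb Z^p$ and $B\ge\max(b,\|\omega\|)$. If $|t_z|\le1$ and the $\epsilon_z$ are independent uniform signs, then*

$$\mathbb E\Big\|e_\omega\sum_{z\in\{0,\dots,b-1\}^p}t_z\epsilon_z\chi(b\,\cdot-z)\Big\|_{(l)}\lesssim B^2b^{s_l-2}\log(2b).$$

*Proof.* The Fourier coefficient of the sum at $\zeta\in\mathbb Z^p$ is

$$b^{-p}\hat\chi(\zeta/b)\sum_zt_z\epsilon_ze^{-2\pi i\zeta\cdot z/b}.$$

On the block $\zeta\in bk+\{0,\dots,b-1\}^p$, the matrix of exponentials is $b^{p/2}$ times a unitary matrix. The coefficients on this block are thus the image of $\epsilon$ under a map of norm $O(b^{-p/2}(1+\|k\|)^{-p-3})$. After translation by $\omega$, the block lies within radius $CB(1+\|k\|)$ of the origin. Apply Lemma 8 and sum over $k\in\mathbb Z^p$. ∎

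### C.3 Proof of Theorem 5

Assume without loss of generality that $1\in S$, and write $s=s_{L-1}\ge4$. Fix an integer $r>(2p+10)/\eta$. Constants may now depend on $r$. Choose a multiple $q$ of four such that $b=q^r$ satisfies

$$n\asymp b^{ss_L}=b^{ps/2+2s-p}.$$

Then $q\to\infty$ and $q\lesssim n^{1/r}$. Put

$$N=\lceil b^{s/2-2}\rceil,\qquad k=\lfloor N^{p/2}\rfloor\asymp b^{ps/4-p},\qquad\lambda=(kb^sq^{p+5})^{-1}.$$

Substitution gives

$$n\lambda^2b^{-p}\asymp q^{-2p-10},\qquad\lambda^2k\asymp q^{-2p-10}\rho_n.\tag{15}$$

*Step 1: the cascade.* For $j=0,\dots,r$, partition the unit cube into cubes of side $q^{-j}$, called cubes of level $j$. Let $\chi_Q$ be $\chi$ rescaled to the cube $Q$. Give every cube, independently, a uniform sign $\epsilon_Q$ and a uniform digit $d_Q\in\{0,\dots,q-1\}^p$. Define

$$u_j=\sum_{Q\text{ of level }j}\epsilon_Q\,\chi_Q\,e_{q^{2r+1-j}d_Q}.$$

Take $k$ independent copies $(u_j^{(i)})_{j=0}^r$ of this system. Fix $k$ disjoint subsets of $\{1,\dots,N\}^p$, each of size $k$, and draw a carrier $m_i$ uniformly from the $i$th, independently of everything else. With $\bar x=(1-x_1,x_2,\dots,x_p)$, set

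$$F=\lambda\sum_{i=1}^k\operatorname{Re}\Big[e_{q^{2r+2}m_i}\prod_{j=0}^ru_j^{(i)}\Big],\qquad f(x)=F(x)-F(\bar x).$$

The function $f$ is odd under a reflection that preserves $\nu$ and fixes $x_{-S}$. Hence $\mathbb E[\sigma(f(X))\mid X_{-S}]=1/2$, that is, $f_{0,-S}=0$.

*Step 2: the norm.* Condition on the digits, and split $u_j$ according to the $q^p$ values of $d_Q$. Lemma 9 gives

$$\mathbb E\|u_j\|_{(L-1)}\lessapprox q^p\,q^{2(2r+2-j)}\,q^{j(s-2)}=q^{p+4}\,q^{4r+j(s-4)}\le q^{p+4}b^s.$$

The last inequality uses $s\ge4$. The factor $e_{q^{2r+2}m_i}$ has norm $\lesssim q^{4r+4}N^2\lesssim q^4b^s$. All $r+2$ factors are bounded by one, and reflection at most doubles a norm. By (13),

$$\mathbb E\|f\|_{(L)}\lessapprox\lambda kq^{p+4}b^s=1/q.$$

Thus $f\in\mathcal F$ with probability tending to one.

*Step 3: wave packets.* Call the $b^p$ cubes of level $r$ leaves. For a leaf $Q$ with ancestors $Q_0\supset\dots\supset Q_r=Q$, put

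$$W_Q=\prod_{j=0}^r\chi_{Q_j},\qquad\zeta_{i,Q}=q^{2r+2}m_i+\sum_{j=0}^rq^{2r+1-j}d^{(i)}_{Q_j}.$$

Expanding the products gives

$$f=\lambda\sum_{i,Q}\varsigma_{i,Q}\,g_{Q,\zeta_{i,Q}},\qquad g_{Q,\zeta}(x)=W_Q(x)\cos(2\pi\zeta\cdot x)-W_Q(\bar x)\cos(2\pi\zeta\cdot\bar x).$$

Each sign $\varsigma_{i,Q}$ contains its own leaf sign as a factor. These signs are therefore independent, uniform, and independent of the frequencies. Every frequency lies in $qb\,\mathbb Z^p$ and has positive coordinates. Its base-$q$ expansion determines $m_i$, hence $i$, and all the digits along the path to $Q$.

The derivatives of order $m$ of $W_Q$ are $O(b^m)$. Distinct frequencies satisfy $\|\zeta\pm\zeta'\|\ge qb$. The same bound holds for any two frequencies once the first coordinate of one of them is negated. Different leaves have disjoint interiors. Integration by parts therefore gives, for every fixed $m$,

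$$\langle g_{Q,\zeta},g_{Q',\zeta'}\rangle_{L^2(\nu)}=\mathbf 1\{(Q,\zeta)=(Q',\zeta')\}\int W_Q^2\,d\nu+O(q^{-m}).\tag{16}$$

Both $n$ and the number of packets are bounded by fixed powers of $q$. The errors in (16) are thus negligible in all sums below.

We have $\int W_Q^2\,d\nu\lesssim b^{-p}$. The function $\sum_QW_Q^2$ equals one wherever the first $r+1$ base-$q$ digits of every coordinate lie in $[q/4,3q/4)$. This set has volume $2^{-p(r+1)}$ and lies in $[1/4,3/4]^p$, where $\nu$ is bounded below. So every draw satisfies $\|f\|_{L^2(\nu)}^2\asymp\lambda^2k$. By (5) and (15), every draw in $\mathcal F$ has

$$\psi_{0,S}\gtrsim q^{-2p-10}\rho_n,$$

and hence $\psi_{0,S}\ge n^{-\eta}\rho_n$ for large $n$.

*Step 4: the overlap.* Let $f'$ be an independent draw, and let $Z$ be the number of packets $(Q,\zeta)$ that $f$ and $f'$ share. We claim that

$$\mathbb Ee^Z\le C.\tag{17}$$

Fix $i$ and a cube of level $j$. Let $Z_j$ count the leaves in this cube along whose path the two draws have equal digits at levels $j,\dots,r$. Then $Z_r$ is Bernoulli with parameter $q^{-p}$. For $j<r$, the variable $Z_j$ is a sum of $q^p$ independent copies of $Z_{j+1}$ with probability $q^{-p}$, and is zero otherwise. This is a critical branching process.

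Define $t_r=e-1$ and $t_j=e^{t_{j+1}}-1$. Then $\mathbb Ee^{Z_r}=1+q^{-p}t_r$, and backward induction gives

$$\mathbb Ee^{Z_j}=1+q^{-p}\big[(\mathbb Ee^{Z_{j+1}})^{q^p}-1\big]\le1+q^{-p}t_j.$$

The two carriers with index $i$ agree with probability $1/k$, and carriers with different indices never agree. Therefore $\mathbb Ee^Z\le(1+t_0/k)^k\le e^{t_0}$. Since $t_0$ depends only on $r$, this proves (17).

*Step 5: the second moment.* We use Ingster's method. The passage from exponential intersection tails to undetectability is as in Arias-Castro et al. (2008).

At most $2k$ packets of $f$ are nonzero at any point. By Khintchine's inequality and (15),

$$\mathbb E\int f^4\,d\nu\lesssim(\lambda^2k)^2\lesssim\rho_n^2=o(1/n).$$

Hence, for some $\delta_n\to0$, the event $\mathcal E=\{f\in\mathcal F,\ n\int f^4\,d\nu\le\delta_n\}$ has probability tending to one. Let $\mu_n$ be the law of $f$ given $\mathcal E$.

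The likelihood ratio of $\mathbb P_f$ to $\mathbb P_0$ is $\mathcal R_f=\prod_i[1+(2Y_i-1)\tanh(f(X_i)/2)]$. For two draws in $\mathcal E$, the inequality $|\tanh t-t|\le|t|^3/3$ gives

$$\mathbb E_0\mathcal R_f\mathcal R_{f'}=\Big(1+\int\tanh\tfrac f2\,\tanh\tfrac{f'}2\,d\nu\Big)^n\le\exp\Big(\frac n4\langle f,f'\rangle_{L^2(\nu)}+C\delta_n\Big).$$

Average this bound over both draws, and remove the conditioning at the cost of a factor $\mathbb P(\mathcal E)^{-2}$. By (16), only shared packets contribute to the inner product, up to an error $o(1/n)$. Integrating over their signs with $\cosh t\le e^{t^2}$, we get

$$\mathbb E_0\Big(\int\mathcal R_f\,d\mu_n\Big)^2\le(1+o(1))\,\mathbb Ee^{a_nZ},\qquad a_n=C(n\lambda^2b^{-p})^2.$$

By (15), $a_n\to0$. Jensen's inequality and (17) give $\mathbb Ee^{a_nZ}\le(\mathbb Ee^Z)^{a_n}\to1$. The $\chi^2$ divergence of the mixture from $\mathbb P_0$ thus tends to zero, and so does the total variation distance. ∎

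### C.4 Proof of Corollary 6

Theorem 4 gives $\rho_n^*\lessapprox\rho_n$. By Theorem 5, every level-$\alpha$ test has $\mu_n$-average power at most $\alpha+o(1)<1-\alpha$. Hence $\rho_n^*\ge n^{-\eta}\rho_n$ for each $\eta>0$ and all large $n$.

Suppose that an estimator satisfied (1) with $R_n=O_p(n^{-\eta}\rho_n)$ uniformly under (A). We may assume $\eta<\gamma/4$. Its error would be $O_p(\sqrt{\psi_{0,S}/n}+n^{-\eta}\rho_n)$. Comparing it with $\frac12n^{-\eta/2}\rho_n$ would then separate $\psi_{0,S}=0$ from $\psi_{0,S}\ge n^{-\eta/2}\rho_n$ with vanishing error probabilities. This contradicts Theorem 5 applied with $\eta/2$, since all the distributions there satisfy (A). ∎
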